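# Optimal Approximation of Graph Orientation with Concave Outdegree Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Given an edge-weighted undirected graph and a continuous, non-decreasing, concave function $g$ with $g(0)=0$, we seek an orientation that minimizes $\sum_v g(d^+(v))$, where $d^+(v)$ is the weighted outdegree of $v$. This is minimum penalty degree constrained orientation with all degree bounds zero. We characterize its approximation threshold for every such $g$. (i) Let $\alpha(g)$ be the integrality gap of a natural semidefinite program. If $g$ is polynomial time computable, ratio $\alpha(g)+\varepsilon$ is achievable in randomized polynomial time. Ratio $\alpha(g)-\varepsilon$ is Unique-Games-hard. (ii) The threshold is 1 exactly when $g$ is linear, and 2 exactly when $\sup_x g(x)/g(2x)=1$. (iii) For $g(x)=x^p$ with $0<p<1$, the threshold is the same on unweighted multigraphs. It is at most $2/(1+p)$, and it equals $2-(2+o(1))\sqrt p$ as $p\to0$.

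## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E,w)$ be an undirected graph with positive rational edge weights and no loops. Parallel edges are allowed. We write $n=|V|$, and $W$ for the total edge weight. An *orientation* $\Lambda$ gives each edge a direction, and $d^+_\Lambda(v)$ is the total weight of the edges leaving $v$.

Throughout, $g:[0,\infty)\to[0,\infty)$ is a fixed continuous, non-decreasing, concave function with $g(0)=0$ that is not identically zero. A concave penalty on the integers is extended by linear interpolation. The problem $\mathsf{MPO}(g)$ asks for an orientation that attains

$$OPT(G)=\min_\Lambda\sum_{v\in V}g(d^+_\Lambda(v)).$$

For example, let $G$ be a triangle with unit weights and let $g(x)=\sqrt x$. The cyclic orientation costs $3$, while an acyclic one costs $1+\sqrt2$. For $g(x)=\min\{x,1\}$ and unit weights, the problem is Minimum Vertex Cover.

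Asahiro, Jansson, Miyano and Ono [1] introduced Minimum Penalty Degree Constrained Orientation, in which $v$ pays $g$ of the distance from its outdegree to an interval $[a_v,b_v]$. They asked how its complexity depends on $g$, and solved the convex case in polynomial time. Their hardness results use $a_v=b_v=0$, which is $\mathsf{MPO}(g)$ with unit weights. The step function inherits the hardness of vertex cover, but for strictly concave penalties their lower bound is only $433/432$. They also proposed edge weights as a direction for further work.

We determine how well $\mathsf{MPO}(g)$ can be approximated. Let $\alpha(g)$ be the integrality gap of the semidefinite program (SDP) in Section 2.1, and let

$$\beta(g)=\sup_{x>0}\frac{g(x)}{g(2x)}\in[\tfrac12,1].$$

We call a task *UG-hard* if it is NP-hard under the Unique Games Conjecture. For the algorithm, we assume that $g$ can be evaluated to any precision in polynomial time, and we ignore rounding errors. Our results are the following.

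(1) For every $g$ and $\varepsilon>0$, $\mathsf{MPO}(g)$ has a randomized polynomial time $(\alpha(g)+\varepsilon)$-approximation algorithm. Approximating it within $\alpha(g)-\varepsilon$ is UG-hard.

(2) We have $1\le\alpha(g)\le2\beta(g)$. The value is 1 exactly when $g$ is linear, and 2 exactly when $\beta(g)=1$. Thus strictly concave functions such as $\ln(1+x)$ and $x/(1+x)$ are as hard as vertex cover.

(3) For $g(x)=x^p$ with $0<p<1$, the hardness holds for unweighted multigraphs, which is the model of [1]. The threshold $\alpha_p$ is at most $2/(1+p)$, and

$$\alpha_p=2-(2+o(1))\sqrt p\qquad(p\to0).$$

Section 2 sets up the relaxations and proves (2). Sections 3 and 4 give the algorithm and the hardness in (1). Section 5 treats power functions, and Section 6 lists what remains open.

### 1.2 Related work

The problem is a special case of submodular vertex cover, with the two half-edges of each edge as the elements to choose from. It therefore has a 2-approximation, by Iwata and Nagano [11]. For the step function, this ratio is optimal under the Unique Games Conjecture [12]. A proof of the conjecture was recently announced [15]; we do not use it.

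Cardinal, Fiorini and Joret [5] approximate the related entropy objective within one additive bit. Borsik and Madarasi [4] study convex and concave objectives over acyclic orientations. Positive degree bounds change the picture: with vertex costs, the step penalty with $b_v=2$ is hard to approximate within $o(\log n)$ [6].

Result (1) builds on two theorems about constraint satisfaction problems (CSPs): the hardness theorem of Raghavendra [16] and the variable folding of Raghavendra and Steurer [17]. Both concern a fixed finite domain and bounded costs, and both have additive error. Kumar, Manokaran, Tulsiani and Vishnoi [13] treat monotone hard constraints by linear programming. Our problem has soft constraints at an unbounded number of scales, and we need multiplicative error. We bridge this difference with a half-integral relaxation in the style of Nemhauser and Trotter [14] and Hochbaum [10]. It confines each vertex to a bounded range of scales.

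Writing a concave cost as a minimum of affine costs is standard in facility location [8]. The lower bounds in (2) and (3) use a Gaussian graph, as in Feige and Schechtman [7]. The same Gaussian density profile appears in the hardness results of Austrin, Khot and Safra [2] and Stanković [18]. The rounding in (3) starts from Halperin's threshold rounding for vertex cover [9], and applies it at all scales at once, with thresholds that depend on the scale and the vertex.

## 2. Relaxations for concave penalty

In this section, we define $\alpha(g)$ and bound it from both sides. We often use that $g$ is subadditive. In particular, $OPT(G)\ge g(W)$.

### 2.1 The semidefinite program

An *extended instance* $I$ may have loops and has vertex weights $\mu_v>0$. A loop counts once toward the outdegree of its vertex. An orientation costs $\sum_v\mu_v\,g(d^+(v)/\mu_v)$. An ordinary graph is an extended instance with $\mu\equiv1$.

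A *line* is a pair $(\sigma,\delta)$ of non-negative numbers such that $g(x)\le\sigma+\delta x$ for all $x\ge0$. If $\tau$ assigns a line to each vertex, let

$$F(\tau)=\sum_v\mu_v\sigma_{\tau(v)}+\sum_{uv\in E}w_{uv}\min\{\delta_{\tau(u)},\delta_{\tau(v)}\}.$$

Direct each edge away from the endpoint with the smaller slope, breaking ties by a fixed vertex order. This orientation costs at most $F(\tau)$. Conversely, given an orientation, assign to $v$ a tangent at $d^+(v)/\mu_v$. When this number is zero, use a line with arbitrarily small $\sigma$, which exists by continuity. Hence

$$OPT(I)=\inf_\tau F(\tau),\tag{1}$$

and some optimal orientation is induced by a vertex order.

A *menu* $M$ is a finite non-empty set of lines. Let $g_M$ be their pointwise minimum, and let $val_M(I)$ be the minimum of $F$ over assignments from $M$. By the same argument, $val_M(I)$ is the optimum of $I$ for the penalty $g_M$.

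The program $SDP_M(I)$ has a unit vector $y_0$ and vectors $y_{v,i}$ for $v\in V$ and $i\in M$. Its constraints are

$$\sum_iy_{v,i}=y_0,\qquad\langle y_{v,i},y_{v,j}\rangle=0\ \ (i\ne j),\qquad\langle y_{u,i},y_{v,j}\rangle\ge0\ \ (uv\in E).$$

It minimizes

$$\sum_v\mu_v\sum_i\sigma_i\|y_{v,i}\|^2+\sum_{uv\in E}w_{uv}\sum_{i,j}\min\{\delta_i,\delta_j\}\langle y_{u,i},y_{v,j}\rangle .$$

The numbers $\|y_{v,i}\|^2$ form a distribution on the lines at $v$. On each edge, the inner products form a joint distribution with these marginals. With arbitrary cost tables in the objective, this program is the *basic SDP* of a CSP of arity at most two.

Vectors of two labels can be added to merge the labels. We may therefore replace a line by one that lies below it, and assume that $\sigma_0\le\dots\le\sigma_T$ and $\delta_0\ge\dots\ge\delta_T$.

**[Definition 1]** $\alpha(g)$ is the supremum of $OPT(G)/SDP_M(G)$ over all menus $M$ and all ordinary graphs $G$ with at least one edge.

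**[Lemma 1]** Let $I$ be an extended instance with rational weights, and let all $n_v=N\mu_v$ be integers. There is an ordinary graph $G$ with $OPT(G)=N\cdot OPT(I)$, constructible in time polynomial in $\sum_vn_v$ and the size of $I$. Moreover, every extended instance, even with real weights, satisfies $OPT(I)\le\alpha(g)\,SDP_M(I)$.

*Proof.* Make $n_v$ copies of $v$. Replace a non-loop edge $uv$ by all edges between copies of $u$ and copies of $v$, each of weight $Nw_{uv}/(n_un_v)$. Replace a loop of weight $w$ at $v$ by a pendant edge of weight $Nw/n_v$ at each copy. Copying an orientation of $I$ shows $OPT(G)\le N\cdot OPT(I)$.

For the converse, take an optimal orientation of $G$. By subadditivity, we may assume that all pendant edges leave the copies. Give each copy a line that is arbitrarily close to $g$ at its outdegree. Let each $v$ independently take the line of a uniformly random copy. The expectation of $F$ is then at most $OPT(G)/N$, up to an arbitrarily small error. Now apply (1).

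Given an SDP solution for $I$, give each copy the vectors of its original. Assign each pendant vertex integrally to a new line with arbitrarily small $\sigma$. The value is at most $N$ times the original value, up to an arbitrarily small error. This proves the last claim for rational weights, and real weights follow by continuity. □

### 2.2 A half-integral relaxation

Fix an ordinary graph and an ordered menu $M$. For two assignments $U,D:V\to\{0,\dots,T\}$, define

$$H(U,D)=\sum_v(\sigma_{U_v}+\sigma_{D_v})+\sum_{uv\in E}w_{uv}\big(\delta_{\max\{U_u,D_v\}}+\delta_{\max\{D_u,U_v\}}\big).$$

**[Lemma 2]** A minimizer $(U,D)$ of $H$ with $U\ge D$ can be found in polynomial time. It satisfies $H(U,D)\le2\,SDP_M(G)$. Moreover, some assignment $\tau\le U$ has $F(\tau)=val_M(G)$.

*Proof.* Put $\nu_i=\sigma_i-\sigma_{i-1}\ge0$ and $\pi_i=\delta_{i-1}-\delta_i\ge0$. Brackets denote indicators, and $z^+=\max\{z,0\}$. Up to additive constants, $F$ and $H$ are sums over $i\ge1$ of the following terms. With $s_v=[\tau(v)\ge i]$, the term of $F$ is

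$$\nu_i\sum_vs_v+\pi_i\sum_{uv}w_{uv}(1-s_u-s_v)^+.$$

With $x_v=[U_v\ge i]+[D_v\ge i]$, the term of $H$ is

$$\nu_i\sum_vx_v+\pi_i\sum_{uv}w_{uv}\big([U_u<i][D_v<i]+[D_u<i][U_v<i]\big).$$

The last is a directed cut function of the variables $[U_v\ge i]$ and $[D_v<i]$. Arcs of infinite capacity enforce consistency between different $i$, so one minimum cut minimizes $H$.

The expression in the last parentheses is at least $(2-x_u-x_v)^+$, with equality if $U\ge D$. Hence we can replace $U$ and $D$ by their pointwise maximum and minimum.

Given an SDP solution, let $P_v(i)$ be the probability that $v$ has a label of at least $i$. Draw $\theta$ uniformly from $(0,1)$, and set

$$U'_v=\max\{i:P_v(i)\ge\theta\},\qquad D'_v=\max\{i:P_v(i)\ge1-\theta\}.$$

Both have the SDP marginal at $v$. Also,

$$\Pr[U'_u<i,\ D'_v<i]=(1-P_u(i)-P_v(i))^+,$$

which is at most the SDP probability that both labels are below $i$. So the expectation of $H(U',D')$ is at most twice the SDP value.

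Finally, for any $\tau$, put $\tau'=\max\{\min\{\tau,U\},D\}\le U$. We claim that

$$H(\max\{U,\tau\},\min\{D,\tau\})+F(\tau')\le H(U,D)+F(\tau).$$

Since $(U,D)$ is a minimizer, the claim gives $F(\tau')\le F(\tau)$.

Fix $i$. The new values $(x'_v,s'_v)$ are $(s_v,0)$, $(1,s_v)$ and $(1+s_v,1)$ when $x_v$ is $0$, $1$ and $2$, respectively. Thus $x'_v+s'_v=x_v+s_v$. For an edge, we need

$$(2-x'_u-x'_v)^++(1-s'_u-s'_v)^+\le(2-x_u-x_v)^++(1-s_u-s_v)^+.$$

If $x_u,x_v\ge1$, both first terms vanish, and $s'\ge s$ at $u$ and $v$. Otherwise, suppose $x_u=0$. For $x_v=0,1,2$, the left side is $3-s_u-s_v$, $2-s_u-s_v$ and $(1-s_u-s_v)^+$, respectively. Each is at most the right side. □

### 2.3 Bounds on the integrality gap

Let $\Phi$ be the standard normal distribution function, and let $Z$ be a standard normal variable.

**[Lemma 3]** For $x>0$, $0<r<1/2$ and $\kappa=(1-2r)^{-1/2}$,

$$\alpha(g)\ge\frac{\mathbb E\,g\big(x\,\Phi(\kappa Z)\big)}{(1-r)\,g\big(x/(2-2r)\big)}.$$

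*Proof.* Let $\rho=-r/(1-r)$, and let $\gamma>0$ be small. Let $X$ and $Y$ be standard Gaussian vectors in $\mathbb R^k$ with coordinatewise correlation $\rho+\gamma<0$.

Partition the unit sphere into finitely many cells of positive measure and diameter at most $\gamma/4$. Choose a point $o_v$ in each cell $v$. The cells are the vertices of an extended instance. The weight $\mu_v$ is the probability that $X/\|X\|$ lies in $v$. The weight $w_{uv}$ is $x/2$ times the probability that the directions of $X$ and $Y$ lie in the unordered pair of cells $u,v$.

*Cost of an orientation.* Borell's inequality [3] for negative correlation states that a set $S$ of Gaussian measure $m$ satisfies $\Pr[X,Y\in S]\ge\Gamma(m)$. Here

$$\Gamma(m)=\Pr[X_1\le\Phi^{-1}(m),\ Y_1\le\Phi^{-1}(m)].$$

Differentiation gives $\Gamma'(m)=2\Phi(\kappa'\Phi^{-1}(m))$, where $\kappa'=\sqrt{(1-\rho-\gamma)/(1+\rho+\gamma)}$. Thus $\Gamma$ is convex, and $\kappa'\to\kappa$ as $\gamma\to0$.

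Fix an orientation. Let $f$ be the non-decreasing rearrangement on $[0,1]$ of $d^+(v)/\mu_v$ with respect to $\mu$. Every edge inside a vertex set leaves a vertex of that set. Hence

$$\int_0^mf\ge\frac x2\,\Gamma(m)$$

whenever $m$ is the measure of an initial set of cells. Between such values the left side is linear and the right side is convex, so the inequality holds for all $m$. Equality holds at $m=1$. The Hardy–Littlewood–Pólya majorization inequality now shows that the cost is at least

$$\int_0^1g\big(x\Gamma'(m)/2\big)\,dm=\mathbb E\,g(x\Phi(\kappa'Z)).$$

Delete all edges with $\langle o_u,o_v\rangle\notin[\rho,\rho+2\gamma]$. For large $k$, their total weight is at most $\gamma x/2$, by the law of large numbers. By subadditivity and Jensen's inequality, the optimum drops by at most $g(\gamma x/2)$.

*An SDP solution.* Let line 0 have intercept at most $\eta$, and let line 1 be a tangent at $x_1=x/(2-2r)$. With $y_0$ orthogonal to $\mathbb R^k$, set

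$$y_{v,0}=ry_0+\sqrt{r(1-r)}\,o_v,\qquad y_{v,1}=y_0-y_{v,0}.$$

These two vectors are orthogonal, and $\|y_{v,0}\|^2=r$. On a remaining edge, $c=\langle y_{u,0},y_{v,0}\rangle$ lies in $[0,\gamma/2]$. The other three inner products are $r-c$, $r-c$ and $1-2r+c$, so the solution is feasible. Its value is at most

$$\eta+(1-r)\sigma_1+\frac x2(\delta_1+\gamma\delta_0)=(1-r)g(x_1)+\eta+\frac{x\gamma\delta_0}2.$$

Apply Lemma 1, and let first $\gamma$ and then $\eta$ tend to zero. □

**[Theorem 2]** We have $1\le\alpha(g)\le2\beta(g)$. Moreover, $\alpha(g)=1$ if and only if $g$ is linear, and $\alpha(g)=2$ if and only if $\beta(g)=1$.

*Proof.* Write $\beta=\beta(g)$. Every line satisfies

$$g(x)\le\beta g(2x)\le\beta(\sigma+2\delta x).\tag{2}$$

Orient $G$ according to the assignment $U$ of Lemma 2. By (2), the cost is at most

$$\beta\Big(\sum_v\sigma_{U_v}+2\sum_{uv}w_{uv}\delta_{\max\{U_u,U_v\}}\Big)\le\beta H(U,D)\le2\beta\,SDP_M(G).$$

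If $g$ is linear, this upper bound and Lemma 3 both give 1.

Otherwise, choose $x$ such that $g$ is not linear on $[0,x]$. The function $\psi(u)=g(xu)+g(x(1-u))-g(x)$ is concave, non-negative on $[0,1]$, and positive at $1/2$. By symmetry, the numerator in Lemma 3 is

$$\tfrac12g(x)+\tfrac12\mathbb E\,\psi(\Phi(\kappa Z))=\tfrac12g(x)+\Omega(1/\kappa).$$

The denominator is at most $\tfrac12(1+\kappa^{-2})g(x)$. Taking $\kappa$ large gives $\alpha(g)>1$.

Suppose finally that $\beta=1$. Given $C>2$ and $\eta>0$, choose $x_0$ with $g(2x_0)\le(1+\eta/C)g(x_0)$. Concavity gives $g(Cx_0)\le(1+\eta)g(x_0)$. Lemma 3 with $x=Cx_0$ yields

$$\alpha(g)\ge\frac{\Pr[\Phi(\kappa Z)\ge1/C]}{(1-r)(1+\eta)}.$$

Let $C\to\infty$, then $\eta\to0$ and $r\to1/2$. □

## 3. Polynomial time algorithm for concave penalty

In this section, we achieve the ratio $\alpha(g)+\varepsilon$. The algorithm merges the vertices into $O(\log n)$ classes while nearly preserving the SDP value, and then solves the merged instance exactly.

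A CSP instance $J$ is a weighted sum of unary and binary cost functions with values in $[0,1]$. For a partition $\mathcal P$ of its variables, $J/\mathcal P$ is obtained by identifying the variables in each class. We use the following theorem of Raghavendra and Steurer, written for minimization.

**[Lemma 4]** ([17]) For every domain size and every $\eta>0$, there is a constant $K$ with the following property. Given $J$ with total weight $\omega$, a randomized polynomial time algorithm finds, with probability at least $1/2$, a partition $\mathcal P$ with at most $K$ classes such that

$$SDP(J/\mathcal P)\le SDP(J)+\eta\omega .$$

Refining $\mathcal P$ preserves this inequality, since subclasses can use the vectors of their class.

**[Theorem 3]** Let $g$ be polynomial time computable. For every $\varepsilon>0$, $\mathsf{MPO}(g)$ has a randomized polynomial time $(\alpha(g)+\varepsilon)$-approximation algorithm.

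*Proof.* If $\beta(g)=1$, then $\alpha(g)=2$ and the algorithm of [11] suffices. Assume $\beta=\beta(g)<1$ and $\varepsilon\le1/2$. We obtain the ratio $\alpha(g)(1+O(\varepsilon))$ by Algorithm 1.

---

**Algorithm 1** Orientation for $\beta(g)<1$

1: Build a menu $M$ of $O(\log n)$ lines with geometrically decreasing slopes.

2: Compute $(U,D)$ by Lemma 2. Restrict each vertex $v$ to line $U_v$ and the $q$ lines before it, for a constant $q$.

3: Apply Lemma 4 to the resulting CSP, and refine the partition by the value of $U_v$.

4: Merge each class into one vertex, orient the merged instance optimally, and copy the directions to $G$.

---

*Step 1.* Put $\sigma(\delta)=\sup_{x\ge0}(g(x)-\delta x)$. This function is non-increasing, and (2) gives $\sigma(2\delta)\le\beta\sigma(\delta)$. Choose constants $t$ and $q$ with $\beta^t\le\varepsilon$ and $(1+\varepsilon)^q\ge2^t$. Define

$$T=q\lceil1+\log_2n\rceil,\qquad\delta_T=\frac{g(2W)-g(W)}W>0,\qquad\delta_i=(1+\varepsilon)^{T-i}\delta_T,\qquad\sigma_i=\sigma(\delta_i).$$

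Each supremum is attained in $[0,2W]$ and can be computed by ternary search. For $i=T$, it is attained in $[W,2W]$, so $\sigma_T\le g(W)$. The choice of $q$ gives

$$\sigma_{i-q}\le\varepsilon\sigma_i\qquad(q\le i\le T).\tag{3}$$

Hence $n\sigma_0\le\varepsilon g(W)\le\varepsilon\,OPT(G)$.

A tangent at $x\in(0,W]$ has a slope $\delta\ge\delta_T$ with $\delta x\le g(x)$. If $\delta\le\delta_0$, rounding $\delta$ up to a slope of $M$ shows $g_M(x)\le(1+\varepsilon)g(x)$. If $\delta>\delta_0$ or $x=0$, line 0 shows $g_M(x)\le g(x)+\sigma_0$. Writing $val=val_M(G)$, we conclude that

$$val\le(1+2\varepsilon)\,OPT(G).$$

*Step 2.* Let $J$ be the problem of minimizing $F$ over the labels $\{0,\dots,q\}$, where label $k$ at $v$ stands for line $\max\{U_v-k,0\}$.

By Lemma 2, some optimal assignment satisfies $\tau\le U$. Raise each $\tau(v)$ to at least $U_v-q$. No edge cost increases. By (3), the vertex costs increase by at most $\varepsilon\sum_v\sigma_{U_v}$. Since $H(U,D)\le2\,val$, the optimum of $J$ is at most $(1+2\varepsilon)\,val$.

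Scale each cost function of $J$ to $[0,1]$, using its maximum as its weight. The total weight is at most

$$\sum_v\sigma_{U_v}+(1+\varepsilon)^q\sum_{uv}w_{uv}\delta_{\max\{U_u,U_v\}}\le2(1+\varepsilon)^q\,val .$$

This bound lets us turn additive error into multiplicative error.

*Step 3.* Apply Lemma 4 with $\eta=\varepsilon/(2(1+\varepsilon)^q)$, and refine the partition by $U_v$. The resulting partition $\mathcal P$ has at most $K(T+1)=O(\log n)$ classes, and

$$SDP(J/\mathcal P)\le(1+3\varepsilon)\,val .$$

*Step 4.* Contract each class to a vertex whose weight $\mu$ is the size of the class. Keep all edges, including loops, and call this extended instance $I$.

Within a class, each label stands for the same line. An SDP solution of $J/\mathcal P$ therefore gives a solution of $SDP_M(I)$ with the same value. By Lemma 1,

$$OPT(I)\le\alpha(g)(1+3\varepsilon)(1+2\varepsilon)\,OPT(G).$$

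Some optimal orientation of $I$ is induced by a vertex order. It can thus be computed from $f(\emptyset)=0$ and

$$f(S)=\min_{v\in S}\big\{f(S\setminus\{v\})+\mu_v\,g(w(v,S)/\mu_v)\big\},$$

where $w(v,S)$ is the weight of the edges from $v$ to $S$, including loops. There are $2^{O(\log n)}$ sets $S$, so this takes polynomial time.

Copy this orientation to $G$, directing the edges inside a class arbitrarily. By Jensen's inequality in each class, the cost is at most $OPT(I)$. □

## 4. Hardness for concave functions

In this section, we show that Theorem 3 is optimal. We use Raghavendra's theorem, again written for minimization.

**[Lemma 5]** ([16]) Fix a finite domain and a finite family of bounded cost functions. Suppose that some instance of total weight 1 has basic SDP value at most $c$ and optimum at least $s$. Then, for every $\eta>0$, it is UG-hard to distinguish instances of total weight 1 with optimum at most $c+\eta$ from those with optimum at least $s-\eta$.

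**[Theorem 4]** For every $g$ and every $\varepsilon>0$ with $\alpha(g)-\varepsilon\ge1$, it is UG-hard to approximate $\mathsf{MPO}(g)$ within $\alpha(g)-\varepsilon$.

*Proof.* Take a graph and a menu $M$ whose gap exceeds $\alpha(g)-\varepsilon$. Divide all vertex and edge weights by their common sum. This gives an extended instance with SDP value $c>0$ and optimum $s$, where $s/c>\alpha(g)-\varepsilon$.

For small $\eta>0$, add finitely many lines to $M$ so that

$$g(x)\le g_M(x)\le g(x)+\eta(1+x)\qquad(x\ge0).\tag{4}$$

Near zero, a line with small intercept suffices. For large $x$, a tangent with slope within $\eta$ of $\lim_{x\to\infty}g(x)/x$ suffices. The remaining interval is compact. After this enlargement, the SDP value is still at most $c$, and $val_M$ is still at least $s$.

Apply Lemma 5 to the domain $M$, the unary cost $\sigma_i$ and the binary cost $\min\{\delta_i,\delta_j\}$. The resulting instances are extended instances with objective $F$, except that some $\mu_v$ may be zero. Round every $\mu_v$ up to a positive multiple of $1/N$. For a suitable polynomially large $N$, this increases $val_M$ by at most $\eta$ and leaves the total weight at most 2.

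By (4), such an instance $I$ satisfies

$$OPT(I)\le val_M(I)\le OPT(I)+2\eta .$$

It is therefore UG-hard to distinguish $OPT(I)\le c+2\eta$ from $OPT(I)\ge s-3\eta$. Lemma 1 converts $I$ into an ordinary graph of polynomial size and multiplies its optimum by $N$. Taking $\eta$ small proves the theorem. □

**[Corollary 1]** For $g(x)=x^p$ with $0<p<1$, Theorem 4 holds for unweighted multigraphs.

*Proof.* Round each edge weight up to a multiple of $\lambda=W(\eta/|E|)^{1/p}$. By subadditivity, the optimum increases by at most $|E|\lambda^p=\eta W^p\le\eta\,OPT(G)$.

Divide all weights by $\lambda$, which multiplies every cost by the same factor. The weights are now polynomially bounded integers. Replace each edge by that many parallel unit edges. This does not change $F$, so by (1) it does not change the optimum. □

## 5. The threshold for power functions

In this section, $g(x)=x^p$ with $0<p<1$, and $\alpha_p=\alpha(g)$. Every line lies above the tangent with the same slope, so we use only tangents. The tangent at $x$ has $\sigma(x)=(1-p)x^p$ and $\delta(x)=px^{p-1}$; from now on, the argument of $\sigma$ and $\delta$ is the point of tangency.

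### 5.1 Bounds for every exponent

**[Theorem 5]** For all $0<p<1$ and $0<r<1/2$,

$$2^p(1-r)^{p-1}\,\mathbb E\Big[\Phi\big(Z/\sqrt{1-2r}\big)^p\Big]\le\alpha_p\le\frac2{1+p}.$$

*Proof.* The lower bound is Lemma 3. For the upper bound, let the lines $U_v$ and $D_v$ of Lemma 2 be the tangents at $\bar x_v\ge\underline x_v$. Independently give each $v$ the tangent at a uniformly random point $x_v\in[\underline x_v,\bar x_v]$. We show that each term of $F$ has expectation at most $1/(1+p)$ times the corresponding term of $H$.

For vertices, this follows from the inequality $(b^{p+1}-a^{p+1})/(b-a)\le a^p+b^p$ for $0<a<b$.

For an edge $uv$, suppose first that $\underline x_u\ge\bar x_v$. Its term in $H$ is $w_{uv}(\delta(\bar x_u)+\delta(\underline x_u))$. By convexity of $\delta$, its expected cost is at most half of this. The case $\underline x_v\ge\bar x_u$ is symmetric.

In the remaining case, its term in $H$ is $w_{uv}(\delta(\bar x_u)+\delta(\bar x_v))$. Since $\Pr[x_u<x]\le\min\{1,x/\bar x_u\}$, we have

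$$\Pr[\max\{x_u,x_v\}<x]\le\tfrac12\min\{1,x/\bar x_u\}^2+\tfrac12\min\{1,x/\bar x_v\}^2.$$

Under the distribution function $\min\{1,x/a\}^2$, the decreasing function $\delta$ has mean $2\delta(a)/(1+p)$. This gives the required bound.

By Lemma 2, $OPT(G)\le H(U,D)/(1+p)\le2\,SDP_M(G)/(1+p)$. □

**[Remark 6]** For $p=1/2$, the upper bound is $4/3$. Numerical evaluation of the lower bound at $r=0.42$ gives about $1.11$.

The factor $2/(1+p)$ is tight for the relaxation $H/2$. Indeed, $OPT(K_n)\sim n^{1+p}/(1+p)$, while the infimum of $H/2$ over menus is at most $n(n-1)^p/2$. For small $p$, this factor is about $2-2p$. The SDP does substantially better, as we show next.

### 5.2 Sharp asymptotics for small exponents

**[Theorem 7]** As $p\to0$, $\alpha_p=2-(2+o(1))\sqrt p$.

All $o(\cdot)$ and $O(\cdot)$ terms below depend only on $p$, which is assumed small. We put

$$s=\sqrt p,\qquad d=s/4,\qquad\eta=s^{3/4},\qquad K=s^{-5/4},\qquad\xi=\eta^{1/4}.$$

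For the upper bound, fix an SDP solution on an ordinary graph. Call the tangent at $e^t$ *level* $t$. Its intercept is $(1-p)e^{pt}$ and its slope is $pe^{-(1-p)t}$. Let $L_v$ be the random level of $v$ under the SDP distribution; the pair $(L_u,L_v)$ is defined on each edge. Set

$$h_v(t)=\Pr[L_v\ge t]-\tfrac12,\qquad z_v(t)=\sum_{i\ge t}y_{v,i}-\sum_{i<t}y_{v,i},$$

where the sums run over the levels $i$ of the menu. The function $h_v$ is non-increasing and left-continuous, and $z_v(t)$ is a unit vector. Let $t_v=\max\{t:h_v(t)\ge-\eta\}$.

Draw one standard Gaussian vector $\mathbf Z$ for the whole graph. Vertex $v$ *passes* at a level $t\le t_v$ if

$$h_v(t)\le\eta/2\quad\text{and}\quad\langle\mathbf Z,z_v(t)\rangle\ge\theta_v(t):=\sqrt{(t_v-t)/d}\;(h_v(t)+d)^+ .$$

Otherwise it *fails* at $t$. Let $R_v$ be the supremum of the levels $t\le t_v$ at which $v$ fails. It is finite, because $v$ fails below all levels of the menu.

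**[Lemma 6]** Every edge $uv$ satisfies

$$\mathbb E\,e^{-(1-p)\max\{R_u,R_v\}}\le O(p^{-5/2})\;\mathbb E\,e^{-(1-p)\max\{L_u,L_v\}}.$$

*Proof.* Let $\varphi(t)=\Pr[L_u<t,\ L_v<t]$. Then $\Pr[L_u\ge t,\ L_v\ge t]=h_u(t)+h_v(t)+\varphi(t)$. Hence

$$h_u(t)+h_v(t)\ge-\varphi(t),\qquad\|z_u(t)+z_v(t)\|^2=4m(t),\tag{5}$$

where $m(t)=h_u(t)+h_v(t)+2\varphi(t)$.

Let $t^*=\max\{t:\varphi(t)\le pd/2\}$. For any random variable $X$,

$$\mathbb E\,e^{-(1-p)X}=\int_{-\infty}^{\infty}(1-p)e^{-(1-p)t}\Pr[X<t]\,dt.\tag{6}$$

So the expectation on the right side of the lemma is at least $(pd/2)e^{-(1-p)t^*}$. It suffices to bound the left side by $(1+2/p)e^{-(1-p)t^*}$. We apply (6) to $X=\max\{R_u,R_v\}$. The range $t>t^*$ contributes at most $e^{-(1-p)t^*}$.

Suppose that $t_v<t^*$. Then $h_v(t^*)<-\eta$, and (5) gives $h_u(t^*)>\eta/2$. Thus $t^*\le t_u$ and $u$ fails at $t^*$, so the range $t\le t^*$ contributes nothing. The same holds if $t_u<t^*$.

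Now suppose that $t_u,t_v\ge t^*$, and let $t=t^*-k$ with $k>0$. If $X<t$, both vertices pass at $t$. Then $\langle\mathbf Z,z_u(t)+z_v(t)\rangle$ is at least

$$\sqrt{k/d}\,\big(h_u(t)+h_v(t)+2d\big)\ge\sqrt{k/d}\,\big(m(t)+2d(1-p/2)\big)\ge\sqrt{8k(1-p/2)\,m(t)}.$$

By (5) and the Gaussian tail bound, this has probability at most $e^{-(1-p/2)k}$. If $m(t)=0$, the probability is zero, since the middle expression is positive. The range $t\le t^*$ therefore contributes at most

$$e^{-(1-p)t^*}\int_0^\infty e^{-pk/2}\,dk=\frac2p\,e^{-(1-p)t^*}.\qquad\square$$

**[Lemma 7]** Every vertex satisfies $\mathbb E\,e^{pR_v}\le\big(2-(2-o(1))s\big)\,\mathbb E\,e^{pL_v}$.

*Proof.* Translate the levels so that $t_v=0$. For $k\ge0$, put $b(k)=h_v(-k)$ and $P(k)=\Pr[R_v\le-k]$. The function $b$ is non-decreasing and at least $-\eta$. Define

$$B=\int_0^\infty pe^{-pk}b(k)\,dk,\qquad Q=\int_0^\infty pe^{-pk}\big(2b(k)+P(k)\big)\,dk.$$

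Then

$$\mathbb E\,e^{pL_v}\ge\tfrac12+B,\qquad\mathbb E\,e^{pR_v}=2(\tfrac12+B)-Q\le1.$$

If $B\ge s$, the ratio is at most $2/(1+2s)$, which is enough. Assume $B<s$. It now suffices to prove $Q\ge(1-o(1))s$.

*The probability of passing.* Suppose that $b(k)\le\eta/2$. On $[-k,0]$, the threshold $\theta_v$ is largest at $-k$. On the same interval, $\langle\mathbf Z,z_v(t)\rangle$ changes by independent centered Gaussian increments, because the vectors $y_{v,i}$ are orthogonal. Their total variance is $4(b(k)-b(0))\le6\eta$.

By Lévy's inequality, the probability of ever falling more than $\xi$ below the value at $-k$ is at most $\zeta=2e^{-\xi^2/(12\eta)}$. This is smaller than any fixed power of $p$. If no such fall occurs and the value at $-k$ is at least $\theta_v(-k)+\xi$, then $v$ passes throughout $[-k,0]$. Hence

$$P(k)\ge\Phi\big(-\theta_v(-k)-\xi\big)-\zeta.\tag{7}$$

*The two ranges of $k$.* We have $pK\to0$, $\eta pK=o(s)$ and $Kd\to\infty$. From

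$$s>B\ge e^{-pK}b(K)-\eta pK$$

we obtain $b(K)\le2s\le\eta/2$. Define $u=\max\{b(K),-d\}/d\in[-1,8]$.

For $k>K$, we claim that $2b(k)+P(k)\ge2ud$. If $b(k)\ge-d$, then $b(k)\ge ud$ by monotonicity. If $b(k)<-d$, then $u=-1$ and $\theta_v(-k)=0$. In that case (7) gives $P(k)\ge1/3\ge2\eta$, so $2b(k)+P(k)\ge0$.

For $k\le K$, we have $\theta_v(-k)\le(1+u)\sqrt{dk}$ and $b(k)\ge-\eta$, and (7) applies.

Add the two ranges, substitute $j=dk$, and use $p/d=16d$. This gives

$$\frac Qd\ge e^{-pK}\Big(2u+16\int_0^{Kd}\Phi\big(-(1+u)\sqrt j-\xi\big)\,dj\Big)-o(1).\tag{8}$$

For $c>0$,

$$\int_0^\infty\Phi(-c\sqrt j)\,dj=\frac{\mathbb E(Z^+)^2}{c^2}=\frac1{2c^2}.$$

Consider any sequence $p\to0$ along which $u$ converges to some $u_0\in[-1,8]$. By Fatou's lemma, the lower limit of the right side of (8) is at least

$$2u_0+\frac8{(1+u_0)^2}=(1+u_0)+(1+u_0)+\frac8{(1+u_0)^2}-2\ge4,$$

where the value is $+\infty$ for $u_0=-1$. The last step is the arithmetic–geometric mean inequality. By compactness, $Q\ge(4-o(1))d=(1-o(1))s$ uniformly in $u$. □

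*Proof of Theorem 7.* Assign level $R_v+\ell$ to each vertex $v$, where $\ell=O(\log(1/p))$. This shift multiplies all slopes by $e^{-(1-p)\ell}$, which cancels the factor in Lemma 6 for a suitable $\ell$. It multiplies all intercepts by $e^{p\ell}=1+o(s)$. By Lemmas 6 and 7, the expectation of $F$ is at most $2-(2-o(1))s$ times the SDP value. By (1), this bounds $\alpha_p$ from above.

For the lower bound, use Theorem 5 with $r=1/2-d$, so that $\kappa^2=1/(2d)=2/s$. The Gaussian tail estimate gives

$$-\ln\Phi(z)\le\tfrac12\min\{z,0\}^2+O(1+|z|).$$

Therefore

$$\mathbb E\,\Phi(\kappa Z)^p\ge1+p\,\mathbb E\ln\Phi(\kappa Z)\ge1-\frac{p\kappa^2}4-O(p\kappa)=1-\frac s2-o(s).$$

Also, $2^p(1-r)^{p-1}\ge2/(1+2d)=2/(1+s/2)$. The product of these two bounds is $2-(2+o(1))s$. □

## 6. Concluding remarks

We have shown that, under the Unique Games Conjecture, one semidefinite program gives the approximation threshold of weighted orientation for every continuous concave outdegree penalty. For power functions, the same threshold applies to unweighted multigraphs, and its first-order behavior near $p=0$ is explicit.

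Several questions remain. We have no closed form for $\alpha_p$ at any fixed $p\in(0,1)$. For a general $g$, Theorem 3 applies to unweighted graphs, but Theorem 4 uses edge weights, so the unweighted threshold may be smaller. Our results also do not cover positive degree bounds or the hypergraph orientations suggested in [1]. For hypergraphs, one would need a replacement for Lemma 2.
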